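# Recognizing exactness of the Max-Cut SDP relaxation from modular and interval structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is exact if the semidefinite relaxation of its maximum cut problem has a rank-1 optimum. We study when exactness of a simple unweighted $n$-vertex graph can be decided from its structure. We decide exactness in time $2^k n^{O(1)}$ on graphs of modular-width $k$, and show that Max-Cut itself is W[1]-hard for this parameter. We prove that deciding exactness is NP-complete on interval graphs and W[1]-hard when parameterized by clique-width. On interval graphs with no induced star $K_{1,t}$, we compute a maximum cut, and hence decide exactness, in time $n^{O(t^4\log^4 n)}$. In particular, Max-Cut on unit interval graphs, whose complexity is a long-standing question, is solvable in quasi-polynomial time. It is therefore not NP-hard unless all of NP has quasi-polynomial algorithms.

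## 1. Introduction

In the Max-Cut problem, the vertices of a graph are to be divided into two sides so that as many edges as possible join different sides. Its semidefinite programming (SDP) relaxation yields the approximation algorithm of Goemans and Williamson [18] and is equivalent to the eigenvalue bound of Delorme and Poljak [13]. A graph is *exact* when the value of the relaxation equals its maximum cut.

Bhardwaj, Gogoi, Narayanan and Pathapati [7] constructed exact graphs through joins, lexicographic products and vertex splitting. In their examples, a small core accounts for the exactness of a large graph. They asked whether exactness can be inferred from the structure of a graph, and proposed the development of decomposition and recognition algorithms. Recognition has since been shown to be NP-complete for unweighted graphs [5]. Two questions remain: which structure makes recognition tractable, and when is it easier than Max-Cut itself?

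### 1.1. Overview and our contributions

A maximum cut determines a dual matrix whose positive semidefiniteness decides exactness. Recognition is therefore tractable wherever Max-Cut is, for example on cographs [9]. Bhardwaj, Chen and Narayanan [6] showed that, on an exact graph, this matrix can be computed in polynomial time without knowing a cut. The remaining difficulty is to find a sign vector in its kernel.

Max-Cut is polynomial for each fixed clique-width, but W[1]-hard for that parameter [15]. Gajarský, Lampis and Ordyniak [16] proposed the more restrictive modular-width as a way to regain fixed-parameter tractability on dense graphs. To our knowledge, the status of Max-Cut for modular-width was open.

Max-Cut is NP-hard on interval graphs [1], even with only two interval lengths [4]. The case of one length has remained unresolved. Polynomial algorithms were announced in [10, 11], and both were later found to be flawed; see [20]. The best exact algorithm we know of takes time $2^{\widetilde O(\sqrt n)}$ [20]. Approximation schemes for all interval graphs were obtained recently [2, 12].

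Our contributions are as follows; see also Table 1.

1. *Exactness from a structural core.* We show that maximum cuts of exact graphs interact rigidly with the modular decomposition. This gives a recognition algorithm that is exponential only in the order of the largest prime quotient. Max-Cut has no such algorithm unless FPT = W[1].

2. *Limits of structural recognition.* Recognition is NP-complete on interval graphs. On the same class, it is W[1]-hard when parameterized by clique-width.

3. *Interval graphs without large induced stars.* Excluding any fixed induced star makes recognition quasi-polynomial. Here the algorithm finds a maximum cut whether or not the graph is exact, and it applies to all unit interval graphs.

**Table 1.** Complexity on simple unweighted graphs.

| Restriction | Max-Cut | Deciding exactness |
|---|---|---|
| Modular-width $k$ | W[1]-hard (Theorem 4) | $2^k n^{O(1)}$ (Theorem 3) |
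| Clique-width $k$ | W[1]-hard [15] | W[1]-hard (Theorem 5) |
| Interval | NP-hard [1] | NP-complete (Theorem 5) |
| Interval, no induced $K_{1,t}$ | $n^{O(t^4\log^4 n)}$ (Theorem 6) | $n^{O(t^4\log^4 n)}$ (Theorem 6) |

Several ingredients have precedents. Encoding equations in a positive semidefinite penalty follows [5, 21]. Joining large rigid gadgets by long intervals follows [1]. Placing a vertex according to an estimate of the bias of its neighborhood is familiar from approximation schemes for dense graphs [3]. The new step in Theorem 6 is an exchange lemma that lets us refine such estimates until they identify an optimal cut.

## 2. Preliminaries

All graphs are simple and unweighted. The input graph is $G=(V,E)$, with $n=|V|$, adjacency matrix $A$ and Laplacian $\mathcal L_G$. We identify cuts with sign vectors $x\in\{\pm1\}^V$. The size of the cut $x$ is $|E|/2-x^\top Ax/4$. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, and $S[M]$ for a principal submatrix of $S$.

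A nonempty set $M\subseteq V$ is a *module* if every vertex outside $M$ is adjacent to all or none of $M$. A partition into modules has a *quotient* graph with one vertex for each part. A graph on at least four vertices is *prime* if its only modules are the singletons and the whole vertex set.

The *modular decomposition* recursively partitions $V$ into modules, ending in singletons, so that every quotient is edgeless, complete or prime. It can be computed in polynomial time [17, 22]. The *modular-width* is the largest order of a prime quotient, and is taken to be zero if there is none. Graphs with no prime quotient are *cographs*. Substituting cographs for the vertices of a $k$-vertex graph gives modular-width at most $k$.

The *clique-width* is the least number of labels needed to build a graph from labeled vertices by disjoint unions, relabelings, and adding all edges between two label classes. An *interval graph* is an intersection graph of closed intervals, and a representation can be found in polynomial time [8]. Interval graphs have no induced four-cycle. Unit interval graphs also have no induced $K_{1,3}$.

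### 2.1. The relaxation and its certificate

The relaxation is
$$
\phi(G)=\max\left\{\tfrac14\langle\mathcal L_G,X\rangle : X\succeq0,\ X_{vv}=1\text{ for all }v\right\}.
$$
Isolated vertices do not affect exactness and are discarded. For a sign vector $x$, put
$$
S_x=\operatorname{Diag}(d)+A,\qquad d_v=-x_v(Ax)_v .
$$
This is the only matrix that agrees with $A$ off the diagonal and annihilates $x$. Its diagonal is integral, with $|d_v|\le n$.

**Proposition 1** ([6, Propositions 2.1 and 2.2]). *We have $S_x\succeq0$ if and only if $G$ is exact and $x$ is a maximum cut. If $G$ is exact, all maximum cuts give the same matrix $S_x$, and this matrix can be computed from $G$ in deterministic polynomial time.*

We call this matrix the *certificate* of $G$. On an arbitrary graph, we run the algorithm of Proposition 1 only up to its polynomial time bound.

## 3. Main Results

### 3.1. Exactness and modular decomposition

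Joins and lexicographic products are special cases of substituting modules into a quotient. The next statement describes maximum cuts of an exact graph when the quotient is prime. It places no restriction on the graphs inside the modules.

**Proposition 2.** *Let $G$ be exact, and partition $V$ into modules with prime quotient $H$. There is an independent set $U$ of $H$ such that every module outside $U$ lies on one side of every maximum cut. In a maximum cut, the sides of these modules determine how many vertices of each module in $U$ lie on either side.*

A version of this statement holds at every level of the decomposition and gives an algorithm.

**Theorem 3.** *For a graph of modular-width $k$, exactness can be decided in deterministic time $2^k n^{O(1)}$. If the graph is exact, a maximum cut is found within the same time.*

The second conclusion depends on exactness.

**Theorem 4.** *Max-Cut is W[1]-hard when parameterized by modular-width.*

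Thus, unless FPT = W[1], a small core helps strictly more with recognizing exactness than with finding a maximum cut.

### 3.2. Exactness on interval graphs

The algorithm of Theorem 3 is unlikely to extend to clique-width.

**Theorem 5.** *Deciding exactness is NP-complete on interval graphs. It is W[1]-hard when parameterized by clique-width, even on interval graphs.*

The reduction uses intervals that contain many disjoint gadgets. The next theorem shows why large induced stars appear in it.

**Theorem 6.** *Let $t\ge3$. Given an interval graph with no induced $K_{1,t}$, one can compute a maximum cut and decide exactness in deterministic time $n^{O(t^4\log^4 n)}$.*

**Corollary 7.** *Max-Cut on unit interval graphs is solvable in time $n^{O(\log^4 n)}$. It is not NP-hard unless every problem in NP has a quasi-polynomial algorithm. In particular, it is not NP-hard if the Exponential Time Hypothesis holds.*

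## 4. Proofs

### 4.1. Some useful results

Clique is W[1]-hard when parameterized by the clique size [14]. We use its standard encoding by a Sidon set.

**Lemma 8.** *Let $F$ be a graph on $\{1,\dots,\nu\}$, let $r\ge3$, and put $a(u)=2u+(4\nu+2)u^2$. Then $F$ has an $r$-clique if and only if the system*
$$
y_i+y_j+y_{ij}=0\qquad(1\le i<j\le r)\tag{1}
$$
*has a solution with*
$$
y_i\in T_i:=\{a(u):u\in V(F)\},\qquad y_{ij}\in T_{ij}:=\{-a(u)-a(v):uv\in E(F)\}.
$$

*Proof.* Dividing $(a(u)+a(v))/2$ by $2\nu+1$ gives remainder $u+v$ and quotient $u^2+v^2$. These determine the multiset $\{u,v\}$. Hence the equation for $i,j$ says that the vertices chosen by $y_i$ and $y_j$ are adjacent. ∎

**Lemma 9.** *Given a nonnegative integer $k\times m$ matrix $R$ in unary, deciding whether $Ru=0$ for some $u\in\{\pm1\}^m$ is NP-hard. It is also W[1]-hard with parameter $k$.*

*Proof.* First consider solving $Cz=b$ in zero-one variables, where $C$ and $b$ are nonnegative and given in unary. This problem contains Exact Cover, so it is NP-hard [19].

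For W[1]-hardness, let $N$ bound the absolute values in the lists of Lemma 8. Introduce $z_{v,t}$ for each variable $y_v$ and each $t\in T_v$, and require $\sum_t z_{v,t}=1$. Replace each equation of (1) by $\sum_{v,t}(t+N)z_{v,t}=3N$, where $v$ ranges over its three variables. The resulting system has $O(r^2)$ rows.

Put $c=C\mathbf1$. We may assume $b\le c$ and $c\ne0$. Obtain $R$ by appending the columns $c+b$ and $2c-b$ to $C$. A sign vector in $\ker R$ divides the columns into two groups, each with sum $2c$. The two new columns sum to $3c$, so they lie in different groups. The old columns accompanying $2c-b$ then sum to $b$. Conversely, any solution of $Cz=b$ gives such a division. ∎

### 4.2. Proofs of Proposition 2 and Theorem 3

Fix a matrix $S=\operatorname{Diag}(d)+A\succeq0$. For a module $M$, define
$$
\kappa(M)=\min\{y^\top S[M]y:\mathbf1^\top y=1\}.
$$
The minimum is attained at a vector $u_M$ with $S[M]u_M=\kappa(M)\mathbf1$. Thus $\kappa(M)$ can be computed by solving a linear system. By homogeneity, $S[M]-\kappa(M)J\succeq0$.

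Call $y\in\{\pm1\}^M$ *level* if $S[M]y=\lambda\mathbf1$ for some $\lambda$. Multiplying by $u_M^\top$ shows that
$$
\lambda=\kappa(M)\,\mathbf1^\top y.\tag{2}
$$

**Lemma 10.** *Let a module $M$ be partitioned into modules $M_1,\dots,M_h$ with quotient $H$, and write $\kappa_i=\kappa(M_i)$.*

1. *If $\kappa_i>1$, every level vector on $M_i$ is constant.*
2. *A sign vector $y$ on $M$ satisfies $S[M]y=\lambda\mathbf1$ if and only if its restrictions to the $M_i$ are level and their sums $s_i$ satisfy*
$$
\kappa_i s_i+\sum_{j:\,ij\in E(H)}s_j=\lambda\qquad(1\le i\le h).\tag{3}
$$
3. *If $H$ is prime, every $\kappa_i$ is positive and $\{i:\kappa_i\le1\}$ is independent in $H$.*

*Proof.* If $\kappa_i>1$, the positive semidefinite matrix $P=S[M_i]-\kappa_iJ$ has strictly negative off-diagonal entries. By (2), a level vector $y$ satisfies $Py=0$. If $y$ were not constant, we would have $\mathbf1^\top P\mathbf1<y^\top Py=0$. This proves part 1.

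For part 2, the other modules contribute the same amount $\sum_{j:\,ij\in E(H)}s_j$ to every coordinate of $S[M]y$ in $M_i$. The claim follows from (2).

For part 3, extend each $u_{M_i}$ by zeros. The Gram matrix of these vectors with respect to $S$ is
$$
\overline S=\operatorname{Diag}(\kappa_1,\dots,\kappa_h)+A_H\succeq0,
$$
where $A_H$ is the adjacency matrix of $H$. Hence $\kappa_i\kappa_j\ge1$ on every edge. A prime graph has no isolated vertex, so every $\kappa_i$ is positive.

Suppose $ij$ is an edge and $\kappa_i,\kappa_j\le1$. Then both equal $1$. The difference of the $i$th and $j$th standard basis vectors has quadratic form zero, so it lies in $\ker\overline S$. Rows $i$ and $j$ of $\overline S$ are therefore equal. This makes $\{i,j\}$ a module of $H$, a contradiction. ∎

*Proof of Proposition 2.* Let $S$ be the certificate and put $U=\{i:\kappa_i\le1\}$. Every maximum cut lies in $\ker S$, so Lemma 10 applies with $M=V$ and $\lambda=0$. It shows that $U$ is independent and that the cut is constant on each module outside $U$. For $i\in U$, all neighbors of $i$ lie outside $U$, and (3) determines $s_i$. ∎

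*Proof of Theorem 3.* Run the algorithm of Proposition 1. Reject unless it returns a positive semidefinite matrix $S=\operatorname{Diag}(d)+A$ with $d$ integral and $|d_v|\le n$. Otherwise, $G$ is exact if and only if $\ker S$ contains a sign vector, and any such vector is a maximum cut.

For each module $M$ of the decomposition, we compute
$$
\Sigma(M)=\{\mathbf1^\top y:y\text{ is level on }M\}\subseteq\{-n,\dots,n\},
$$
together with one witness for each element. For a singleton, $\Sigma(M)=\{\pm1\}$. At an internal node, we must find all possible totals of numbers $s_i\in\Sigma(M_i)$ satisfying (3). Here $\lambda$ is an integer with $|\lambda|\le2n$.

*Edgeless quotient.* For each $\lambda$, retain the values $s_i\in\Sigma(M_i)$ with $\kappa_is_i=\lambda$. Compute the sumset of the retained sets by dynamic programming.

*Complete quotient.* Equation (3) says that $(\kappa_i-1)s_i$ has a common value, namely $\lambda-\sum_js_j$. Enumerate this integer in $[-3n,3n]$ and proceed in the same way.

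*Prime quotient.* Enumerate $\lambda$. For each child with $\kappa_i>1$, enumerate $s_i\in\{\pm|M_i|\}$. By Lemma 10, equation (3) determines all remaining $s_i$. Check every equation and every condition $s_i\in\Sigma(M_i)$. There are $O(2^kn)$ choices.

The decomposition has $O(n)$ nodes, which gives the stated running time. Finally, by (2), $\ker S$ contains a sign vector if and only if $\kappa(V)s=0$ for some $s\in\Sigma(V)$. ∎

### 4.3. Proof of Theorem 4

Start from Lemma 8. For each $i<j$, add a variable $y'_{ij}$ with list $-T_{ij}$ and the equation $y_{ij}+y'_{ij}=0$. There are now $k=r^2$ variables. Let $c_v$ be the number of equations containing $y_v$. Every original variable has $c_v\ge2$.

Let $H$ be the graph in which two variables are adjacent when they occur in a common equation. Two equations share at most one variable, so
$$
\sum_{\text{equations }e}\Big(\sum_{v\in e}y_v\Big)^2=\sum_v c_vy_v^2+2\sum_{uv\in E(H)}y_uy_v.\tag{4}
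$$

**Representing the lists.** Choose an even integer $N$ bounding the absolute values in all lists. On the even integers in $[-N,N]$, define
$$
f_v(y)=(c_v-1)\big(y^2+4\,[y\notin T_v]\big),
$$
where $[\cdot]$ denotes an indicator. With step two, the second difference of $y^2$ is $8$, and that of $4[y\notin T_v]$ is at least $-8$. Consequently the integers
$$
b_{v,i}=\tfrac14\big(f_v(-N+2i)-f_v(-N+2i-2)\big),\qquad 1\le i\le N,
$$
are nondecreasing in $i$. Assigning the positive signs to the smallest coefficients gives
$$
\min\Big\{2\sum_i b_{v,i}x_i:\ x\in\{\pm1\}^N,\ \sum_ix_i=y\Big\}=f_v(y)+\text{constant}.\tag{5}
$$

**The graph.** Let $\beta=1+kN+\max_{v,i}|b_{v,i}|$. For each $v$, take a clique $Q_v$ of size $N$ and an independent set $I_v$ of size $2\beta$. Join the $i$th vertex of $Q_v$ to the first $\beta+b_{v,i}$ vertices of $I_v$. The graph on $M_v=Q_v\cup I_v$ is a split graph with nested neighborhoods, and hence a cograph.

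Join $M_u$ completely to $M_v$ whenever $uv\in E(H)$. For each $v$, add an independent set $P_v$ of size $\beta+2\beta\deg_H(v)$, joined completely to $M_v$. Let $n_0$ be the number of vertices so far. Finally, add an independent set $Z$ of size $n_0^2$, joined completely to $P=\bigcup_vP_v$.

The sets $M_v$, $P_v$ and $Z$ are modules that induce cographs. The resulting graph has polynomial size and modular-width at most $2r^2+1$.

**Its maximum cuts.** Let $x$ minimize $x^\top Ax$. The edges between $Z$ and $P$ can contribute $-2|Z||P|$. If $x$ is not constant on $P$, their contribution exceeds this by at least $4|Z|$. All other edges together contribute between $-n_0^2$ and $n_0^2$. Thus $x$ is constant on $P$. After a global sign change, $x=-1$ on $P$ and $x=1$ on $Z$.

The sum of $x$ over the neighbors of a vertex in $I_v$ is at most
$$
-|P_v|+2\beta\deg_H(v)+kN<0.
$$
Optimality therefore forces $x=1$ on every $I_v$. The fixed neighbors of the $i$th vertex of $Q_v$ now have total sign
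$$
\beta+b_{v,i}+2\beta\deg_H(v)-|P_v|=b_{v,i}.
$$

Let $y_v$ be the sum of $x$ on $Q_v$. The edges inside $Q_v$ contribute $y_v^2-N$. By (4) and (5),
$$
\min_x x^\top Ax=C_0+\min_y\left\{\sum_e\Big(\sum_{v\in e}y_v\Big)^2+4\sum_v(c_v-1)[y_v\notin T_v]\right\},
$$
where $C_0$ is computable in polynomial time and each $y_v$ ranges over the even integers in $[-N,N]$. The minimum on the right is nonnegative, and it is zero exactly when $F$ has an $r$-clique. ∎

### 4.4. Proof of Theorem 5

Membership in NP follows from Proposition 1. For hardness, let $R$ be a $k\times m$ matrix as in Lemma 9. The integer $M$ will be chosen below.

**Blocks.** A *block* $\Gamma$ consists of cliques $Q_1,Q_2,Q_3,Q_4$ of sizes $M,2M,2M,M$, with consecutive cliques completely joined. Up to translation and reflection, the vertices of $Q_a$ are copies of the interval $[a,a+1]$. Let $\pi$ take the values $1,-1,1,-1$ on the four cliques. Then $\mathbf1^\top\pi=0$.

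Put $S_\Gamma=(M+1)I+A[\Gamma]$. This matrix acts as multiplication by $M$ on vectors that sum to zero on each clique. On a vector with constant values $a,b,c,d$ on the cliques, its quadratic form is
$$
M^2\big(2(a+b)^2+4(b+c)^2+2(c+d)^2\big).
$$
Hence $S_\Gamma\pi=0$, and there is an absolute constant $0<c_0\le1$ such that
$$
w^\top S_\Gamma w\ge c_0M\|w\|^2\qquad\text{for all }w\perp\pi.\tag{6}
$$

For each column $i$, place a block $\Gamma_i^L$ to the left of $0$ and a block $\Gamma_i^R$ to the right of $3k+3$. All blocks are disjoint. Blocks with larger $i$ lie farther out, and $Q_4$ always faces the center.

**Long intervals.** The other vertices come in pairs $(e^+,e^-)$, with signs $\sigma_{e^\pm}=\pm1$. A pair is *anchored* at a block if it enters from the center and ends there, with $e^+$ meeting exactly $Q_4$ and $e^-$ meeting exactly $Q_3\cup Q_4$. For each column $i$, add:

- one *bridge pair*, anchored at both $\Gamma_i^L$ and $\Gamma_i^R$;
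- for each row $j$, $R_{ji}$ *left pairs*, anchored at $\Gamma_i^L$, with $e^+$ ending at $3j$ and $e^-$ at $3j-1$;
- for each row $j$, $R_{ji}$ *right pairs*, anchored at $\Gamma_i^R$, with $e^+$ starting at $3j$ and $e^-$ at $3j+1$.

Let $G$ be the resulting interval graph, and let $N$ be the number of long intervals.

Between a left pair and a right pair of the same row, only the two positive intervals are adjacent. Any other two pairs are completely joined or have no edges between them. A pair is also completely joined or nonadjacent to each block at which it is not anchored.

**A positive semidefinite matrix.** Let $y\in\mathbb R^V$. For a pair $p$, write $\delta_p=y_{e^+}+y_{e^-}$. Let $T_j$ and $W_j$ be the sums of $y_{e^+}$ over the left and right pairs of row $j$, respectively. For an interval $e$ anchored at $\Gamma$, put
$$
F_{e,\Gamma}(y)=\sum_{v\in\Gamma:\,ev\in E}(-\sigma_e\pi_v)(\sigma_ey_e-\pi_vy_v)^2.
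$$
With $\sim$ denoting complete adjacency, define
$$
\begin{aligned}
\Psi(y)={}&\sum_\Gamma y_\Gamma^\top S_\Gamma y_\Gamma+\sum_{(e,\Gamma)}F_{e,\Gamma}(y)+\sum_p\delta_p^2\\
&+2\sum_{\{p,p'\}:\,p\sim p'}\delta_p\delta_{p'}+2\sum_{p\sim\Gamma}\delta_p\,\mathbf1^\top y_\Gamma+2\sum_jT_jW_j .
\end{aligned}
$$
Every edge $uv$ contributes $2y_uy_v$ exactly once, and there are no other mixed terms. Thus $\Psi(y)=y^\top Sy$ for an explicit matrix $S=\operatorname{Diag}(d)+A$.

Write $y_\Gamma=u_\Gamma\pi+w_\Gamma$ with $w_\Gamma\perp\pi$. For each anchoring, let $\rho_{e,\Gamma}=\sigma_ey_e-u_\Gamma$. Define $Z\ge0$ by
$$
Z^2=\sum_\Gamma\|w_\Gamma\|^2+\sum_{(e,\Gamma)}\rho_{e,\Gamma}^2.
$$
The coefficients $-\sigma_e\pi_v$ in $F_{e,\Gamma}$ sum to $M$, and there are at most $3M$ of them. Expanding the squares and applying Cauchy–Schwarz gives
$$
F_{e,\Gamma}(y)\ge M\rho_{e,\Gamma}^2-(2\sqrt{3M}+1)Z^2.
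$$
We also have $|\delta_p|\le2Z$ and $|\mathbf1^\top y_\Gamma|\le\sqrt{6M}\,Z$. The bridge pairs give $|u_{\Gamma_i^L}-u_{\Gamma_i^R}|\le2Z$, and hence $\sum_j|T_j-W_j|\le4NZ$.

Now use (6) and the identity $2T_jW_j=T_j^2+W_j^2-(T_j-W_j)^2$. Since there are at most $N$ blocks, we obtain
$$
\Psi(y)\ge\big(c_0M-C_1N^2\sqrt M\big)Z^2+\sum_j(T_j^2+W_j^2)
$$
for an absolute constant $C_1$. Choose $M=C_2N^4$, with the absolute constant $C_2$ large enough to make the coefficient of $Z^2$ positive. Then $S\succeq0$.

If $\Psi(y)=0$, then $Z=0$. The two blocks of column $i$ then have a common value $u_i$, its long intervals have values $\sigma_eu_i$, and $0=T_j=(Ru)_j$ for every $j$. Conversely, these conditions make every term of $\Psi$ vanish. So $\ker S$ contains a sign vector if and only if $\ker R$ does.

**The reduction.** Run the algorithm of Proposition 1 on $G$. Output $G$ if it returns $S$. Otherwise output the triangle, which is an interval graph and is not exact.

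If $\ker R$ contains a sign vector, then $G$ is exact with certificate $S$, so the output is exact. If the output is exact, then it is $G$ and its certificate is $S$. Hence $\ker S$, and therefore $\ker R$, contains a sign vector.

It remains to bound the clique-width. The vertices of one column fall into at most $4k+10$ types: eight block cliques, two bridge intervals, and four types for each row. Within a column, vertices of the same type can be represented by identical intervals. Adjacency between a vertex of an earlier column and a vertex of a later column depends only on their types. We can therefore add the columns in order, with one set of $O(k)$ labels for the current column and another for all earlier columns. The clique-width is $O(k)$, and Lemma 9 gives both hardness claims. ∎

### 4.5. Proof of Theorem 6

We partition the graph into a sequence of cliques and fix one maximum cut. We then show that this cut can be reconstructed from short strings attached to the cliques, with each clique reading only nearby strings. Dynamic programming over these strings gives the algorithm.

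Assume $n\ge2$, and put $\Delta=t-2$.

#### 4.5.1. A partition into cliques

**Lemma 11.** *In polynomial time, we can partition $V$ into cliques $C_1,\dots,C_L$ with the following properties.*

1. *There are no edges between $C_a$ and $C_b$ if $|a-b|>\Delta$.*
2. *For each ordered pair $(C,C')$ of distinct parts, we can linearly order $C\cup C'$ so that $v\in C$ is adjacent to $u\in C'$ exactly when $u$ precedes $v$.*

*Proof.* At step $a$, choose a remaining interval $I_a$ with the smallest right endpoint $p_a$. Let $C_a$ consist of the remaining intervals containing $p_a$, and remove them. All intervals that remain lie strictly to the right of $p_a$.

Suppose $u\in C_a$ meets $v\in C_b$, where $a<b$. Then $u$ contains $p_a$ and extends beyond $p_{b-1}$. It is therefore the center of an induced star with leaves $I_a,\dots,I_{b-1},v$. Hence $b-a+1\le t-1$, which proves part 1.

The neighborhoods in $C'$ of the vertices of $C$ are nested, because two incomparable neighborhoods would give an induced four-cycle. Order $C'$ so that these neighborhoods are initial segments, and insert each $v\in C$ just after its neighborhood. This proves part 2. ∎

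Fix these orders. A *segment* is a set of consecutive vertices in one of them. Two distinct parts are *near* if their indices differ by at most $\Delta$.

#### 4.5.2. The exchange lemma

Number the vertices $1,\dots,n$. Let $B=A+I$ and $\varepsilon_v=v/n^2$. Fix a sign vector $x$ that minimizes
$$
\Phi(x)=\tfrac12x^\top Bx+\varepsilon^\top x.
$$
Cutting one more edge lowers the first term by $2$, whereas $|\varepsilon^\top x|<1$. Hence $x$ is a maximum cut.

Put $h=Bx+\varepsilon$. Let $z$ agree with $x$ on a set of vertices and vanish elsewhere. Flipping that set changes $\Phi$ by $2(z^\top Bz-z^\top h)$, so
$$
z^\top Bz\ge z^\top h.\tag{7}
$$

The numbers $h_v$ are distinct multiples of $n^{-2}$. If $u$ and $v$ belong to the same clique, with $x_u=1$ and $x_v=-1$, then (7) applied to $\{u,v\}$ gives $h_u<h_v$. Each part $C$ therefore has a threshold $\theta_C$ separating its two signs. We may take $\theta_C$ to be an odd multiple of $1/(2n^2)$ with $|\theta_C|\le n+1$. For $v\in C$, put $g_v=h_v-\theta_C$. Then
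$$
x_v=-\operatorname{sign}(g_v),\qquad \frac1{2n^2}\le|g_v|\le4n.\tag{8}
$$

For $W\subseteq V$, let $\mu(W)$ be the smaller of the numbers of positive and negative entries of $x$ on $W$. The next lemma says that vertices with small $|g_v|$ cannot alternate much in two cliques at once.

**Lemma 12** (Exchange lemma). *Let $C,C'$ be distinct parts, let $\alpha,\beta>0$, and let $q$ be a positive integer. Suppose that $|g_v|\le\alpha$ on $X\subseteq C$ and $|g_u|\le\beta$ on $Y\subseteq C'$. Then the order for $(C,C')$ can be partitioned into at most $16q$ segments $I$, each satisfying*
$$
\mu(X\cap I)\le\beta/q\qquad\text{or}\qquad\mu(Y\cap I)\le\alpha/q.
$$

*Proof.* Put $a=\lfloor\beta/q\rfloor+1$ and $b=\lfloor\alpha/q\rfloor+1$. Call a segment *rich* if $\mu(X\cap I)\ge a$ and $\mu(Y\cap I)\ge b$. Scan the order, closing a segment as soon as it becomes rich.

Suppose that $8q$ segments are closed. Put $r=2q$, and divide these segments into four consecutive groups of $r$. Select:

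- $rb$ positive vertices of $Y$ from the first group;
- $ra$ negative vertices of $X$ from the second;
- $rb$ negative vertices of $Y$ from the third;
- $ra$ positive vertices of $X$ from the fourth.

Let $z$ be the restriction of $x$ to the selected vertices. It sums to zero on each clique, so only edges between $C$ and $C'$ contribute to $z^\top Bz$. A selected vertex of the second group has neighbor sum $rb$ in $C'$ under $z$. A selected vertex of the fourth group has neighbor sum zero. Thus
$$
z^\top Bz=-2r^2ab.
$$
The thresholds cancel in $z^\top h$, and (8) gives
$$
z^\top h=z^\top g\ge-2r(a\alpha+b\beta).
$$
By (7), $r\le\alpha/b+\beta/a<2q$, a contradiction.

Fewer than $8q$ segments are therefore closed. Split the last vertex of each into a singleton segment, and keep the final unfinished segment. This gives at most $16q$ segments, none of which is rich. ∎

#### 4.5.3. Refining an estimate

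Let
$$
\mathcal S=\{4n\,2^{-i}:i=0,1,2,\dots\}\cap[1/(2n^2),\infty),\qquad \Lambda=|\mathcal S|=O(\log n).
$$
An *estimate* is a pair $(\xi,e)$ with $\xi\in\{\pm1\}^V$ and $e\in\mathcal S^V$. A vertex is *wrong* if $\xi_v\ne x_v$. The estimate has *error at most $P$* if
$$
|g_v|\le e_v\ \text{ for all }v,\qquad
\sum_{v\in C:\ \xi_v\ne x_v}e_v\le P\ \text{ for every part }C.\tag{9}
$$
The estimate with $\xi_v=1$ and $e_v=4n$ for all $v$ has error at most $4n^2$. An estimate with error below $1/(2n^2)$ has $\xi=x$.

**Lemma 13** (Refinement lemma). *There is a polynomial-time rule that updates an estimate on a part $C$. Besides $G$ and a number $P>0$, it reads only the old estimate on $C$ and the parts near $C$, and an advice string of $O(\Delta^3\log^3 n)$ bits. If the old estimate has error at most $P$, there are advice strings for which updating all parts simultaneously gives error at most $3P/4$.*

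*Proof.* We describe the correct advice together with the rule that reads it. Put $q=32\Delta$. The advice for $C$ contains $\theta_C$ and $\sum_{v\in C}x_v$.

For each part $C'$ near $C$ and each $\alpha\in\mathcal S$, define
$$
\beta=\frac{P}{128\Delta\Lambda\alpha},\qquad
X=\{v\in C:e_v=\alpha\},\qquad
Y=\{u\in C':e_u\le\beta\},\qquad
Y'=C'\setminus Y.
$$
The rule can compute these sets from the old estimate. For $v\in X$, it will estimate the sums of $x$ over the neighbors of $v$ in $Y$ and in $Y'$. By Lemma 11, these are prefix sums in the order for $(C,C')$.

*The contribution of $Y'$.* By (9), $Y'$ contains at most $P/\beta=128\Delta\Lambda\alpha$ wrong vertices. Let $b=\lfloor\alpha/q\rfloor+1$, and make every $b$th wrong vertex of $Y'$ a singleton segment. Together with the gaps, these singletons partition the order into $O(\Delta^2\Lambda)$ segments. A segment that meets $X$ is a gap, and so contains at most $\alpha/q$ wrong vertices of $Y'$.

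The advice lists the segments. For each one, it gives the sum of $x$ over all earlier vertices of $Y'$. For $v\in X$, the rule starts from the listed sum and uses $\xi$ in place of $x$ inside the segment containing $v$. The resulting error is at most $2\alpha/q$.

*The contribution of $Y$.* Apply Lemma 12 to $X$ and $Y$. The advice lists these segments as well, each with the sum of $x$ over all earlier vertices of $Y$. It also states which of the following cases holds for each segment $I$.

- If $\mu(Y\cap I)\le\alpha/q$, it gives a majority sign of $Y\cap I$. Using that sign inside $I$ estimates the contribution of $Y$ to each $v\in X\cap I$ within $2\alpha/q$.
- Otherwise $\mu(X\cap I)\le\beta/q$, and it gives a majority sign of $X\cap I$. Every vertex of $X\cap I$ is *marked* with that sign.

*The update.* Let $v\in C$ be unmarked, with $e_v=\alpha$. At most $2\Delta$ parts are near $C$, and each supplies two estimates. The rule also knows $\sum_{u\in C}x_u$, $\varepsilon_v$ and $\theta_C$. It therefore obtains a number $\widetilde g_v$ with
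$$
|\widetilde g_v-g_v|\le8\Delta\alpha/q=\alpha/4.
$$
It updates each vertex of $C$ as follows.

1. If $v$ is marked, set $\xi_v$ to its first mark and keep $e_v$.
2. If $v$ is unmarked and $|\widetilde g_v|>e_v/4$, set $\xi_v=-\operatorname{sign}(\widetilde g_v)$ and keep $e_v$.
3. Otherwise, keep $\xi_v$ and halve $e_v$.

In case 3 we have $|g_v|\le\alpha/2$. The first condition of (9) is thus preserved, and $\alpha/2\in\mathcal S$ by (8).

For the second condition, the vertices of case 2 are correct by (8). The wrong vertices of case 3 were already wrong, and now contribute at most $P/2$. A wrong vertex of case 1 belongs to the minority of $X\cap I$ in a segment that marked it. For each of the at most $2\Delta\Lambda$ choices of $(C',\alpha)$, such vertices contribute at most
$$
16q\cdot\frac\beta q\cdot\alpha=\frac{P}{8\Delta\Lambda}.
$$
Their total contribution is at most $P/4$. The new error is therefore at most $3P/4$.

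The advice consists of $O(\Delta^3\Lambda^2)$ numbers of $O(\log n)$ bits each. To define the rule on arbitrary strings, let it leave $C$ unchanged whenever the advice is malformed or would move some $e_v$ outside $\mathcal S$. ∎

#### 4.5.4. The algorithm

Start with $\xi_v=1$ and $e_v=4n$. Apply the rule of Lemma 13 for $\tau$ rounds, using $P=4n^2(3/4)^j$ in round $j=0,\dots,\tau-1$. Choose $\tau=O(\log n)$ so that $4n^2(3/4)^\tau<1/(2n^2)$.

Over all rounds, each part receives a string of $\ell=O(\Delta^3\log^4 n)$ bits. Every choice of these $L$ strings produces a cut $\xi$. By Lemma 13, some choice produces $x$. Maximizing the size of $\xi$ over all choices therefore gives a maximum cut, and the advice never needs to be verified.

The final signs on $C_a$ depend only on strings with indices within $\tau\Delta$ of $a$. Assign each edge to the part of smallest index that contains one of its ends. The number of cut edges assigned to $C_a$ is then a polynomial-time computable function of at most
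$$
w=(2\tau+1)\Delta+1
$$
consecutive strings.

We maximize the sum of these functions by dynamic programming from left to right, keeping the last $w$ strings as the state. The running time is
$$
2^{O(w\ell)}n^{O(1)}=2^{O(\Delta^4\log^5 n)}=n^{O(t^4\log^4 n)}.
$$
Having found a maximum cut $\xi$, we decide exactness by testing whether $S_\xi\succeq0$. This proves Theorem 6. Corollary 7 follows by taking $t=3$. ∎

## 5. Concluding Remarks

For unweighted graphs, our results make precise the idea from [7] that a small core governs exactness. The modular decomposition supplies the core and yields a fixed-parameter recognition algorithm. Unless FPT = W[1], this algorithm extends neither to Max-Cut on all graphs of small modular-width nor to recognition parameterized by clique-width.

On interval graphs, recognition is NP-complete in general and quasi-polynomial once an induced star is excluded. We have not shown that Max-Cut, or exactness, is decidable in polynomial time on unit interval graphs. Our algorithm uses logarithmically many scales and rounds. It would be interesting to know whether the certificate of an exact graph, which reveals every $|(Ax)_v|$ in advance, can remove this overhead.
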